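# Poisson statistics of level spacing ratios at finite temperature in a quantum Ising chain without disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the ratio of consecutive level spacings of the transverse-field Ising chain, with uniform couplings, one free end and one fixed end, follows the Poisson law $P(r)=1/(1+r)^2$ in the thermodynamic limit. Levels carry Boltzmann weights at any fixed finite, nonzero temperature, and the convergence is in Lebesgue measure with respect to the field. The same holds for the joint law of any fixed number of successive ratios. This establishes a form of the many-body Berry–Tabor conjecture for a chain with a single parameter and no disorder. The proof reduces Poisson statistics to properties of pairs of levels, which are then controlled by varying the field.

---

Berry and Tabor conjectured that the levels of a generic integrable system are locally Poissonian [1]. Chaotic systems are expected to follow random matrix theory instead [2]. The same alternative is observed in spin chains [3], where it has become a working definition of integrability.

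In many-body problems the test is usually made on the ratios
$$r_n=s_n/s_{n-1},\qquad s_n=e_{n+1}-e_n,$$
formed from the ordered levels $e_n$, or on $\tilde r_n=\min(r_n,1/r_n)$ [4]. No knowledge of the level density is needed. Atas, Bogomolny, Giraud and Roux [5] gave the random matrix predictions for these ratios and compared them with an Ising chain in transverse and longitudinal fields. Without the longitudinal field the chain is integrable, and one expects $P(r)=1/(1+r)^2$.

Explicit formulas for the levels have not been enough to prove this. For systems with finitely many parameters, rigorous results concern the pair correlation of tori and boxes [6–8] and of a three-particle model [9], or finitely many correlation functions [10]. Poisson limits are known for the energies of classical spin systems with extensively many independent random couplings [11]. For clean free-fermion chains the global level density is understood, but the evidence on spacings is numerical and heuristic [12,13]. The difficulty is that a $k$-level correlation imposes $k-1$ conditions, whereas averaging over one parameter controls only one.

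This paper obtains the full ratio distribution from one parameter. To our knowledge it is the first such result for a spin chain without disorder. We first show that at finite temperature the addition of a fermion acts on the local spectrum as a dilation, and that this symmetry turns information on pairs into Poisson statistics. We then obtain that information for the Ising chain. The one deep external input is the projection theorem of Gan, Guo and Wang [14].

*The model and the result* – Consider
$$\hat H=-\frac12\sum_{n=1}^{L}\left(\hat\sigma^x_n\hat\sigma^x_{n+1}+\lambda\hat\sigma^z_n\right),\qquad \hat\sigma^x_{L+1}=1. \tag{1}$$
This boundary condition avoids the exponentially large degeneracies of the periodic chain. By the Jordan–Wigner transformation [15], the single-particle energies are the singular values of the $L\times(L+1)$ bidiagonal matrix with rows $(\lambda,1)$:
$$\omega_j(\lambda)=\sqrt{1+\lambda^2-2\lambda\gamma_j},\qquad \gamma_j=-\cos\frac{\pi j}{L+1}.$$
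For $x\in\mathbb Z^L$ put $F_x=\sum_jx_j\omega_j$. Up to a common constant, the levels are the $F_\sigma$ with $\sigma\in\{0,1\}^L$. The $\omega_j$ have distinct branch points, so the spectrum is simple for all but countably many $\lambda$.

**Theorem 1.** *Fix a real inverse temperature $b\ne0$, an integer $k\ge1$ and a bounded continuous function $f$ on $(0,\infty)^k$. Let $X_0,\dots,X_k$ be independent exponential variables of mean one. As $L\to\infty$,*
$$\frac{\sum_n e^{-be_n}f(r_n,\dots,r_{n+k-1})}{\sum_ne^{-be_n}}\longrightarrow\mathbb E f\left(\frac{X_1}{X_0},\dots,\frac{X_k}{X_{k-1}}\right) \tag{2}$$
*in Lebesgue measure on every bounded interval of fields $\lambda>0$. The sums run over the $n$ for which the ratios are defined. In particular the limiting density is $1/(1+r)^2$, and the thermal mean of $\tilde r$ tends in measure to $2\ln2-1$.*

The spectrum is symmetric and we shall treat spacings on both sides of a level, so assume $b>0$. It suffices to work on a short interval $\Lambda$ about a point $\lambda_0\neq1$. We take it so short that, on the concentric complex disc of ten times its radius, the $\omega_j$ are holomorphic and uniformly bounded and $\lambda+1/\lambda$ is injective.

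Cut $\Lambda$ into $L^3$ equal *pieces*. On each piece evaluate $p_j=1/(1+e^{b\omega_j})$ at the left end. Let $\mu$ be the product of the Bernoulli($p_j$) laws and $S$ its entropy. Then $\mu(\sigma)=(1+O(L^{-2}))e^{-bF_\sigma}/Z$, with $Z$ the partition function. Fix $a_*>0$ with $10a_*L\le S\le L$.

Unless stated otherwise, $\lambda$ is uniform on $\Lambda$ and $\sigma$ has law $\mu$. We write w.h.p. for "with probability tending to one". By Chebyshev's inequality,
$$|\ln\mu(\sigma)+S|\le L^{2/3}\quad\text{w.h.p.} \tag{3}$$
We often sample in two stages, $\lambda=y+\ell t$, with $y$ uniform, $t\in[0,1]$ independent and $\ell$ exponentially small. This changes the law of $\lambda$ by $o(1)$, and w.h.p. $y$ and $\lambda$ lie in the same piece. The letters $c,C$ denote positive constants independent of $L$.

*From pairs to Poisson statistics* – We begin with a statement that does not involve the model. Let $Y$ be the set of integer sequences $\tau=(\tau_i)_{i\ge1}$ with all but finitely many terms in $\{0,1\}$, and let $Y_0=\{0,1\}^{\mathbb N}$. A *window* is a set
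$$J\times\{\tau:(\tau_1,\dots,\tau_m)\in U,\ \tau_i\in\{0,1\}\text{ for }i>m\},$$
with $J$ a bounded interval and $U$ finite. Let $\Xi$ be a point process on $\mathbb R\times Y$ that is finite on windows, and put $N(J)=\Xi(J\times Y_0)$. A point represents an unfolded level, marked by its occupation numbers.

**Theorem 2.** *Let $0<q<1$ and $p=q/(1+q)$. Assume:*

(i) *The law of $\Xi$ is invariant under finite permutations of the indices $i$.*

(ii) *It is invariant under each map $T_i$ that adds $1$ to $\tau_i$ and divides positions by $q$.*

(iii) *Almost surely, $n^{-1}\sum_{i\le n}\tau_i\to p$ for every point, and $n^{-1}\sum_{i\le n}(\tau_i-p)(\tau_i'-p)\to0$ for every two distinct points.*

(iv) *Almost surely, $N(tJ)/t\to|J|$ as $t\to\infty$, for every bounded interval $J$.*

*Then $N$ is a Poisson process of unit intensity.*

The last step of the proof follows the idea behind Mecke's characterization of Cox processes by thinning [16]. The main work is to show that the marks are independent.

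**Proof.** By (i) and de Finetti's theorem, the columns $(\tau_i^1,\dots,\tau_i^k)$ of any $k$ points have limiting frequencies $\pi$ on $\{0,1\}^k$.

*Moments.* Let $N_m=N(q^{-m}J)$, and let $N_m^0,N_m^1$ count its points with $\tau_1=0,1$. By (ii),
$$N_m^0\overset{d}{=}N_{m+1}^1. \tag{4}$$
By (i) and (iii), given $N_m$, the variable $N_m^1$ has mean $pN_m$ and variance at most $N_m$. Put $f_m(n)=\mathbb P(N_m\ge n)$, and for large $n$ put $n'=(1-p)n(1-n^{-1/4})\ge n/4$.

If $N_m\ge n$, then $N_m^0\ge n'$ with conditional probability at least $1-Cn^{-1/2}$. If $N_{m+1}<n'(1-n^{-1/4})/p$, the event $N_{m+1}^1\ge n'$ has conditional probability at most $Cn^{-1/2}$, and it requires $N_{m+1}\ge n/4$. Hence (4) gives
$$(1-Cn^{-1/2})f_m(n)\le f_{m+1}\big(n(1-2n^{-1/4})/q\big)+Cn^{-1/2}f_{m+1}(n/4).$$
Start from $n\ge Cq^{-m}$ and iterate the first term. The successive arguments satisfy $n_i\ge nq^{-i}/2$, so $f_{m+i}(n_i)\to0$ by (iv). Thus
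$$f_m(n)\le C\sum_{i\ge0}n_i^{-1/2}f_{m+i+1}(n_i/4).$$
Induction on $k$ gives $f_m(n)\le C_kn^{-k/2}$ for all $m\ge0$ and $n\ge C_kq^{-m}$. Therefore $q^mN_m\to|J|$ in every $L^k$.

*Independence of the marks.* We show that for any $k$ distinct points with marks in $Y_0$, $\pi$ is the product of Bernoulli($p$) laws. This holds for $k\le2$. Let $k\ge3$ and assume it for $k-1$. Then $\pi$ differs from the product law by a multiple of $(-1)^{\text{number of ones}}$. This multiple vanishes exactly when
$$\delta=\lim_n\frac1n\sum_{i\le n}\prod_{l=1}^k(\tau_i^l-p)$$
does.

Fix $\epsilon>0$. Given a $(k-1)$-tuple in $J\times Y_0$, call a point of the whole process $\Xi$ a *partner* if adjoining it gives $|\delta|>\epsilon$. By (iii) and Bessel's inequality, a tuple has at most $\epsilon^{-2}$ partners.

Consider the measure on pairs ($\Xi$, tuple) obtained by summing over the tuples and taking expectations. It is finite by the first step. Let $A$ be the set of $i\le m$ at which all marks of the tuple agree, and let $w\in\{0,1\}^A$ list their common values. Any rearrangement of $w$ is produced by a product of maps $T_iT_{i'}^{-1}$. These preserve the measure, the positions, the partners and the differences of marks. So, given $A$, the number $|w|$ of ones and the differences $\tau'-\tau^1$ of all partners, $w$ is uniformly distributed.

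A partner can lie in $Y_0$ only if $w$ vanishes on $V=\{i\in A:\tau'_i-\tau^1_i=1\}$. This has conditional probability at most $(1-|w|/m)^{|V|}$. Hence the measure of the tuples with $|w|\ge p^{k-1}m/2$ that have a partner in $Y_0$ with $|V|\ge\sqrt m$ tends to zero as $m\to\infty$. But $|w|/m\to p^{k-1}$, and for a partner in $Y_0$ we have $|V|/m\to\pi(0,\dots,0,1)$.

Since $\epsilon$ and $J$ are arbitrary, a non-product $\pi$ must satisfy $\pi(0,\dots,0,1)=0$. This fixes the multiple above, and a column with exactly three ones then has frequency
$$p^3(1-p)^{k-3}-p(1-p)^{k-1}.$$
This is negative because $p<1/2$. So $\pi$ is the product law.

*Factorial moments.* Write $(N)_k=N(N-1)\cdots(N-k+1)$. By (i), (4) and independence of the marks,
$$(1-p)^k\,\mathbb E(N_m)_k=p^k\,\mathbb E(N_{m+1})_k.$$
Thus $\mathbb E(N_0)_k=q^{km}\mathbb E(N_m)_k\to|J|^k$. The same computation gives the joint factorial moments for disjoint intervals, and these determine the Poisson process. ∎

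*Flat combinations of frequencies* – Varying $\lambda$ does not separate two levels whose difference is exponentially small on a whole neighbourhood. We now show that such differences are rare.

Fix $\kappa>0$; constants in Lemmas 1–3 may depend on it. Let $G$ be a block of at least $gL$ consecutive indices. For a nonnegative quadratic form $Q$ put
$$\Theta(Q)=\ln\sum_{x\in\mathbb Z^L,\ x|_G=0}e^{-\kappa|x|^2-Q(x)},$$
and let $\langle\cdot\rangle_Q$ be the corresponding average. The function $\Theta$ decreases in $Q$, and $0\le\Theta\le CL$. We use two known facts about a linear form $l$ (see [17]).

(A) If $l^2\le c(\kappa|x|^2+Q)$, then $\langle l^2\rangle_Q\le c/2$. Indeed, by Poisson summation a shifted Gaussian sum is at most the centred one, so $\langle e^{tl}\rangle_Q\le e^{ct^2/4}$. By Jensen's inequality, adding $\varepsilon|x|^2$ to $Q$ therefore lowers $\Theta$ by at most $\varepsilon L/\kappa$.

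(B) $\langle l^2\rangle_Q$ decreases in $Q$. For this it suffices that $\mathrm{Cov}(l^2,l'^2)\ge0$ for all linear forms $l'$. Twice this covariance is the mean of $(ll')(x+x')\,(ll')(x-x')$ over independent $x,x'$. Splitting according to the common class of $x\pm x'$ modulo $2$ turns it into a sum of squares.

Let $Q_{y,u}(x)$ be the mean of $|F_x|^2$ on the complex circle of radius $e^{-u}$ about $y$, and put
$$D(y,u,n)=\Theta(e^{2n}Q_{y,u}).$$
This increases in $u$ and decreases in $n$. Below, $u$ exceeds a large constant. The first estimate uses peaked polynomials of degree about $\sqrt L$, as in [18].

**Lemma 1.** *If $K\ge1$ and $n\ge CKg^{-5}u\sqrt L$, then $D(y,u,n)\le CLK^{-8}$ for all $y\in\Lambda$.*

**Proof.** With $\zeta=(\lambda+1/\lambda)/2$ we have $F_x=\sqrt{2\lambda}\sum_ix_i(\zeta-\gamma_i)^{1/2}$. Put $t_i=1/(\zeta(y)-\gamma_i)$ for $0\le i\le L+1$. Cauchy's estimates in $\zeta$ show that a polynomial $P$ of degree at most $d$, with coefficients at most $e^{Cd}$, satisfies
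$$\Big|\sum_ix_it_i^{-1/2}P(t_i)\Big|\le e^{Cdu}Q_{y,u}(x)^{1/2}. \tag{5}$$

Let $j$ lie to the left of $G$. Define the polynomial $\chi_k$ by $\chi_k(\sin^2\phi)=(\sin k\phi/(k\sin\phi))^4$, and take
$$P(t)=\chi_k\Big(\frac{t_j-t}{t_j-t_0}\Big)\Big(1-\frac{(t-t_j)^2}{(t_{L+1}-t_0)^2}\Big)^{k'},$$
with $k=\lceil K\sqrt{j/g}\rceil$ and $k'=\lceil CKg^{-9/2}\sqrt L\rceil$. Then $P(t_j)=1$.

For $i<j$ the argument of $\chi_k$ lies between $cg(j-i)/j$ and $1$. Hence $|P(t_i)|\le CK^{-4}(j-i)^{-2}$.

Since $t_j-t_0\asymp j^2/L^2$, the first factor of $P$ is at most $(CL/j)^{4k}\le e^{CK\sqrt{L/g}}$ on bounded complex sets. To the right of $G$ we have $t_i-t_j\ge cg^2$, so $|P(t_i)|\le e^{-K\sqrt L}$ there. Also, (5) applies with $d=CKg^{-5}\sqrt L$.

Now set the coordinates to zero one at a time, moving leftwards from $G$. When the turn of $j$ comes, on the remaining lattice
$$\sum_ix_i(t_j/t_i)^{1/2}P(t_i)=x_j+v\cdot x,\qquad |v|^2\le CK^{-8}.$$
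By (5) and (A), applied on that lattice, $\langle x_j^2\rangle\le CK^{-8}$. For large $K$, imposing $x_j=0$ therefore lowers $\Theta$ by at most $CK^{-8}$. The mirror construction removes the coordinates to the right of $G$, after which $\Theta=0$. For bounded $K$ the claim is trivial. ∎

Lemma 1 needs $n$ of order $u\sqrt L$, which is too large when $u$ is comparable to $L$. We improve this to about $\sqrt{uL}$ by comparing two small discs. Here (B) plays the role that submodularity plays in the multislicing method [19].

Let $\mathcal E$ be exponential with rate $\theta$, and put $\Psi(y,u,n)=\mathbb E\,D(y,u,n-\mathcal E)$.

**Lemma 2.** *Let $y'=y+e^{-u}$ and $v\ge0$. If the integer $k\ge1$ satisfies $k(u-C)\ge n+3\ln L$, then*
$$\tfrac12\big[\Psi(y,u+v,n)+\Psi(y',u+v,n)\big]\le\Psi\big(y,u,n-\tfrac12kv-\theta k^2v^2-Ck\big)+CL^{-4}.$$

**Proof.** Write the Taylor polynomial of degree $k$ of $\zeta\mapsto F_x(y+e^{-u}\zeta)$ as
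$$\sum_{j=0}^kB_j(x)\zeta^j(1-\zeta)^{k-j}.$$
On $|\zeta|\le2$ the remainder is at most $e^{-n}L^{-5/2}|x|$. The $B_j$ are related to the Taylor coefficients at $0$, in both directions, by triangular matrices with entries at most $2^k$ in absolute value. The same holds for the $B_{k-j}$ and the coefficients at $1$.

Put $\Phi(\alpha)=\Theta(\sum_je^{2\alpha_j}B_j^2)$ and $\phi(t)=\Phi(t,\dots,t)$. For $t\le n$ we obtain, up to errors $CL^{-4}$ controlled by (A),
$$\begin{aligned}D(y,u+v,t)&\le\Phi\big((t-Ck-jv)_j\big),\\ D(y',u+v,t)&\le\Phi\big((t-Ck-(k-j)v)_j\big),\\ \phi(t)&\le D(y,u,t-Ck).\end{aligned} \tag{6}$$

Let $m_j(t)=-\partial_j\Phi(t,\dots,t)\ge0$. Integrating along the path $(\max(\alpha_j,t))_j$ and using (B) gives
$$\Phi(\alpha)\le\phi(\infty)+\sum_j\int_{\alpha_j}^\infty m_j(t)\,dt,$$
with equality when all $\alpha_j$ coincide. Subtract $\mathcal E$ from every $\alpha_j$ and average. The integrals become $\int h(t-\alpha_j)m_j(t)\,dt$, where $h(t)=\min(1,e^{\theta t})$. Since $\cosh s\le e^{s^2/2}$,
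$$\tfrac12\big[h(t+jv)+h(t+(k-j)v)\big]\le h\big(t+\tfrac12kv+\theta k^2v^2\big).$$
Together with (6), this proves the lemma. ∎

**Lemma 3.** *Fix $\epsilon>0$. Let $u\ge L^{1/4}$, let $R=L/u$ be sufficiently large, and take $g=R^{-1/50}$. Then $\int_\Lambda D(y,u,\epsilon L)\,dy\le CLR^{-2}$.*

**Proof.** Put
$$u_i=i^{3/2},\quad i_0=\lceil R^{2/15}\rceil,\quad i_1=\lceil u^{2/3}\rceil,\quad \bar n_i=\epsilon L(i/i_1)^{3/4},\quad\theta=\sqrt{i_0}/\bar n_{i_0}.$$
Start from $n_{i_1}=\epsilon L$. Apply Lemma 2 at $(u_i,n_{i+1})$, with $v=u_{i+1}-u_i$ and the least admissible $k$, and call the resulting third argument $n_i$. As long as $n_{i+1}/\bar n_{i+1}\in[\frac12,2]$,
$$\frac{n_i}{n_{i+1}}=1-\frac3{4i}+O\Big(i^{-3/2}+\frac{u_i+\ln L}{i\bar n_i}+\frac{\theta\bar n_i}{i^2}\Big).$$
Over $i_0\le i<i_1$ the errors sum to $O(i_0^{-1/2}+(\epsilon R)^{-1}+\ln L/\bar n_{i_0})$, which is small. So $n_i/\bar n_i\in[\frac12,2]$ throughout.

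Integrate Lemma 2 over $y$. The shift to $y'$ costs $CLe^{-u_i}$ at each step. Since $\mathbb P(\mathcal E>\bar n_{i_0}/4)=e^{-\sqrt{i_0}/4}$, we get
$$\int_\Lambda D(y,u,\epsilon L)\,dy\le\int_\Lambda D(y,u_{i_0},\bar n_{i_0}/4)\,dy+CLe^{-\sqrt{i_0}/4}+CL^{-3}.$$
Apply Lemma 1 with $K=R^{1/4}$. Its hypothesis holds because $\bar n_{i_0}\asymp\epsilon R^{3/5}\sqrt L$, while $Kg^{-5}u_{i_0}\asymp R^{11/20}$. ∎

Given $m$ and $\epsilon$, call $x\in\mathbb Z^L$ *$u$-flat at $y$* if all $|x_j|\le m$ and $|F_x|\le e^{-\epsilon L}$ on the disc of radius $e^{-u}$ about $y$. Let $\mathcal F(y,u,w)$ be the number of such vectors with at most $w$ nonzero entries.

Divide the indices into blocks of lengths between $gL$ and $2gL$, and let $D^*(y)$ be the sum of $D(y,u,\epsilon L)$ over the blocks. Each vector counted has at most $2gw$ nonzero entries in one of the first $w+1$ blocks. Classify the vectors by that block and by their entries in it. A difference within a class vanishes on the block, and contributes at least $e^{-8\kappa m^2w-4}$ to $e^D$. Therefore
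$$\begin{gathered}\ln\mathcal F(y,u,w)\le D^*+8\kappa m^2w+2gw\ln\frac{2emL}{w}+\ln(w+1)+4,\\ \int_\Lambda D^*dy\le C_\kappa LR^{-3/2}.\end{gathered} \tag{7}$$
Choosing $\kappa$ and then $\eta>0$ small, we find for large $L$ that
$$\mathbb P\big(\mathcal F(y,\eta L,L)>e^{\epsilon L}\big)\le\epsilon. \tag{8}$$

*Nearby levels* – Fix $m$, and let $z\in\mathbb Z^L$ be deterministic with $\sum|z_j|\le m$. A *link* of $\sigma$ is a nonzero vector $x=\sigma'-\sigma+z$ with $\sigma'\in\{0,1\}^L$. The shift $z$ accounts for marks outside $Y_0$. All estimates below are uniform in $z$. Note that if $x_j\ne0$ and $z_j=0$, then $x_j$ determines $\sigma_j$.

**Lemma 4.** *For every $\epsilon_0>0$ there is $\eta>0$ such that, for large $L$, with probability at least $1-\epsilon_0$ every link with $|F_x(\lambda)|\le e^{-5a_*L}$ has at least $\eta L$ nonzero entries.*

**Proof.** For dyadic $w\le2\eta L$, consider vectors whose number of nonzero entries lies in $(w/2,w]$. Use flatness with entries at most $m+1$, $\epsilon=a_*$ and $u=L^{1/4}w^{3/4}$.

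Suppose $|F_x(\lambda)|\le e^{-5a_*L}$ but $x$ is not flat at $\lambda$. Harnack's inequality for $\ln(CL/|F_x|)$ forces a zero of $F_x$ within $10e^{-u}$ of $\lambda$. Since $|F_x|$ exceeds $e^{-a_*L}$ somewhere, Jensen's formula allows only $O(L)$ zeros near $\Lambda$. There are at most $e^{Cw\ln(eL/w)}\le e^{u/2}$ vectors. So this case has probability at most $CLe^{-u/2}$, and the sum over $w$ is $o(1)$.

A given flat vector is a link with conditional probability at most $Ce^{-4cw}$, where $c$ depends only on $b$ and $\Lambda$. By (7), $\mathbb P(D^*>cw)\le C_\kappa(w/L)^{1/8}$, and these probabilities sum to at most $C_\kappa\eta^{1/8}$. Outside these events, for $\kappa$ and then $\eta$ small, there are at most $C(w+1)e^{3cw}$ flat vectors. Thus the values $w>w_0$ contribute little when $w_0$ is large.

For $w\le w_0$ we have $D^*\to0$ in probability. A nonzero flat vector would vanish on some block and keep $D^*$ bounded below, so w.h.p. there is none. ∎

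For the remaining links we use Theorem 2.1 of [14], in the following language. Identify $\mathbb R^n$ with the polynomials $f$ of degree less than $n$, and fix $d\le n$. For each $t$ in a $\delta$-net of $[-1,1]$, tile space by boxes of side $\delta$ in the $d$ directions measured by $f(t),\dots,f^{(d-1)}(t)$, and of side $1$ in the others. Let $\nu$ be a finite measure on the unit ball, giving mass at most $Kr^\alpha$ to balls of radius $r$, where $0<\alpha<d$. If every point of its support lies in at least $\delta^{\epsilon'-1}$ boxes of a family $\mathcal W$, then
$$|\mathcal W|\ge c_{n,\alpha,\epsilon'}\,\nu(\mathbb R^n)K^{-1}\delta^{-1-\alpha+C_n\sqrt{\epsilon'}}. \tag{9}$$

**Lemma 5.** *Fix $d\in\{1,2\}$, $m$ and $\eta,\epsilon>0$. Let $\ell\le e^{-\eta L}$ and $e^{-5L}\le\delta\le e^{-\eta L}$. Associate to $\tau\in\{-m,\dots,m\}^L$ the function $F_\tau(y+\ell t)$, with the supremum norm on the disc $|t|\le1$. Suppose a finite measure $\nu$ gives mass at most $Kr^d$ to balls of radius $r\ge\delta$. Then*
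$$\nu\{\tau':\ell^i|F^{(i)}_{\tau-\tau'}(y+\ell t)|\le\delta\text{ for }i<d\}\le e^{\epsilon L}K\delta^d,$$
*except on a fraction $o(1)$ of the pairs $(t,\tau)$, $t\in[0,1]$, for the measure $dt\,d\nu$.*

**Proof.** Up to $e^{-10L}$, these functions and their first derivatives are given by Taylor polynomials of degree $O(1/\eta)$, with coefficients $O(L)$. Rescale to the unit ball, at the cost of powers of $L$, and smooth $\nu$ at scale $\delta$.

Call a box heavy if the $C\delta$-neighbourhood of the slab containing it has mass at least $K\delta^{d-\epsilon_1}$, where $\epsilon_1=\epsilon/10$. At most $C\nu(\mathbb R^n)K^{-1}\delta^{-1-d+\epsilon_1}$ heavy boxes meet the ball. Apply (9), with $d-\alpha$ and $\epsilon'$ small, to the restriction of $\nu$ to the points lying in at least $\delta^{\epsilon'-1}$ heavy boxes. These points carry a fraction $O(\delta^{\epsilon_1/2})$ of the mass. Any other point is in a heavy box for a fraction $O(\delta^{\epsilon'})$ of the values of $t$. ∎

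**Lemma 6.** *Let $0<a\le a_*$. Let $\nu$ be a measure of mass at most $2$ on $\{-m,\dots,m\}^L$, with atoms at most $e^{-W}$, where $5a_*L\le W\le2L$. Both $\nu$ and $W$ may depend on the piece containing $\lambda$. For every $\epsilon>0$,*
$$\nu\{\tau':|F_{\tau-\tau'}(\lambda)|\le e^{aL-W},\ |F'_{\tau-\tau'}(\lambda)|\le2e^{-aL}\}\le e^{\epsilon L-W} \tag{10}$$
*outside a set of $(\lambda,\tau)$ of $d\lambda\,d\nu$-measure $o(1)$.*

**Proof.** Put $\delta_0=e^{-W/2}$, and sample in two stages with $\ell=e^{-\eta L}$. By (8), outside a set of $y$ of probability $\epsilon$, a ball of radius $e^{-\epsilon L}/2$ contains at most $e^{\epsilon L}$ atoms. So Lemma 5 applies with $d=2$, $\delta=\delta_0$ and $K=8e^{2\epsilon L}$. Consequently, at each field $y$ there is a restriction $\nu_y$ of $\nu$ that gives mass at most $e^{4\epsilon L}\delta_0^2$ to every square of side $\delta_0$ in the $(F,F')$ plane. The mean discarded mass is $O(\epsilon)$.

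Sample again, now with $\ell=e^{-aL}$. Divide the values of $F'_\tau(y)$ into strips of width $L^2e^{-aL}$. As $F''_\tau=O(L)$, each $\tau'$ in (10) lies in the strip of $\tau$ or in an adjacent one. On three adjacent strips, a ball of radius $r\ge\delta=e^{aL}\delta_0^2$ has $\nu_y$-mass at most
$$Ce^{4\epsilon L}(\delta_0+r)\big(\delta_0+\min(L^2e^{-aL},re^{aL})\big)\le CL^2e^{4\epsilon L-aL}r,$$
because $\delta_0\le e^{-2aL}$. Lemma 5 with $d=1$ now bounds the $\nu_y$-mass of the rectangle in (10) by $e^{6\epsilon L-W}$, outside measure $o(1)$.

To return to $\nu$, tile the plane by rectangles $\mathcal R$ with half these side lengths. Those with $\nu(3\mathcal R)>L\nu_y(\mathcal R)$ have total $\nu_y$-mass $O(1/L)$. So (10) holds with $7\epsilon$ outside measure $O(\epsilon)$, and $\epsilon$ is arbitrary. ∎

**Proposition 1.** *Let $0<a\le a_*$. W.h.p., $\sigma$ has no link with*
$$|F_x(\lambda)|\le e^{-S+aL/2},\qquad|F_x'(\lambda)|\le e^{-aL}. \tag{11}$$

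The passage from few candidates to none resembles the passage from list decoding to unique decoding [20].

**Proof.** Call $x$ *slow* if it satisfies (11) with doubled right sides. By Lemma 4 we may restrict attention to links with at least $\eta L$ nonzero entries.

Split the indices into $M=\lceil4/a\rceil$ nearly equal classes. For a class $\mathcal I$, let $\xi$ be uniform on $\{0,1\}^{\mathcal I}$ and put $\tau=\sigma+\xi$. The law $\pi$ of $\tau$ has entropy $S'\in[S,S+aL/4]$. The set $\mathcal T=\{\tau:|\ln\pi(\tau)+S'|\le L^{2/3}\}$ has probability $1-o(1)$. Call $\sigma'$ *typical* if, for every class, $\sigma'+\xi\in\mathcal T$ with probability at least $1/2$. The atypical vectors have $\mu$-mass $o(1)$.

Apply Lemma 6 to the sum of $\pi|_{\mathcal T}$ and its translate by $z$, with $W=S'-2L^{2/3}$. For every $\epsilon>0$, w.h.p. the list of slow $x$ with $\tau+x\in\mathcal T+z$ has at most $e^{\epsilon L}$ members.

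Given $\tau$, the $\sigma_j$ with $j\in\mathcal I$ and $\tau_j=1$ are independent Bernoulli($p_j$) variables. A listed vector that is nonzero on at least $\eta L/(4M)$ of these indices is therefore a link with conditional probability at most $Ce^{-c\eta L/M}$. Taking $\epsilon$ small, the event $\mathcal B_{\mathcal I}$ that some such vector is a link has probability $o(1)$.

Suppose $\sigma$ has a slow link $x$ whose end $\sigma'$ is typical. Some class contains $\eta L/M$ nonzero entries of $x$. For this class $\tau+x=\sigma'+\xi+z$, and given $\sigma$ the events $\tau_j=1$ are independent with probability $1/2$. Hence $\mathcal B_{\mathcal I}$ has conditional probability at least $1/3$. So w.h.p. there is no slow link with a typical end. This also holds for $z=0$.

It remains to treat links satisfying (11) with $\sigma'$ atypical. If two typical vectors have such links to the same $\sigma'$, their difference is a slow link with $z=0$ and a typical end. After removing mass $o(1)$, the map $\sigma\mapsto\sigma'$ is therefore injective. Since $\mu(\sigma)\le C\mu(\sigma')$, these $\sigma$ also have mass $o(1)$. ∎

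**Proposition 2.** *Let $\epsilon>0$ and $0<a\le\min(a_*,\epsilon^2/2)$. Uniformly over deterministic index sets $\mathcal J$, w.h.p. every link with $|F_x(\lambda)|\le e^{-S+aL/2}$ satisfies*
$$\Big|\sum_{j\in\mathcal J}(\sigma_j-p_j)(\sigma_j'-p_j)\Big|\le\epsilon L. \tag{12}$$

**Proof.** By Proposition 1 we may assume $|F_x'|>e^{-aL}$. On an interval of length $L^{-2}e^{-aL}$ containing such a field, $|F'_x|\ge e^{-aL}/2$. For fixed $x$, the relevant fields in one piece thus have measure at most $CL^2e^{-S+5aL/2}$.

If $\sigma$ satisfies (3), the relevant $\sigma'$ have weight at least $ce^{-S-L^{2/3}}$. By Hoeffding's inequality, at most $Ce^{S+L^{2/3}-2\epsilon^2L}$ of them violate (12). Multiply the two bounds and sum over the pieces. ∎

*The local level density* – We now also regard $\mu$ as the measure $\sum_\sigma\mu(\sigma)\delta_{F_\sigma(\lambda)}$ on the energy axis, and write $\mu_B$ for the part with $\sigma\in B$. Choose an even real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $h_a=e^{-S+aL/4}$. The next lemma is a transversality estimate of the kind used in [21].

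**Lemma 7.** *Let $0<a\le a_*$ and $\lambda=y+\ell t$, where $\ell=e^{-S+4aL/3}$ and $t$ has a fixed smooth density supported in $[0,1]$. Let $A_y$ be the set of $\sigma$ with no link satisfying (11) at $y$, for $z=0$. If $B\subset A_y$ and $e^{-2L}\le h\le h_a$, then*
$$\mathbb E_t\|\mu_B*(\varphi_h-\varphi_{h_a})\|_2^2\le\frac Ch\sum_{\sigma\in B}\mu(\sigma)^2.$$

**Proof.** Expand the square. The diagonal gives the right side. A pair with difference $x\ne0$ contributes $\mu(\sigma)\mu(\sigma')\mathbb E_t\mathcal K(F_x(\lambda))$, where $\mathcal K$ is the convolution square of $\varphi_h-\varphi_{h_a}$.

If $|F_x'(y)|\le e^{-aL}$, then $|F_x(y)|>e^{-S+aL/2}$, while $F_x$ varies by at most $2e^{-S+aL/3}$. So $|F_x(\lambda)|\ge h_ae^{aL/4}/2$, and we use the rapid decay of $\mathcal K$.

Otherwise, use that the Fourier transform of $\mathcal K$ is supported on $1/h_a\le|\xi|\le2/h$. There the phase $\xi F_x(y+\ell t)$ has $t$-derivative at least $e^{aL/12}/2$ in absolute value, and its higher derivatives are smaller than the first. We integrate by parts repeatedly.

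In both cases $\mathbb E_t\mathcal K(F_x)=O(e^{-AL})$ for every $A$. This suffices, because $\mu(B)^2\le2^L\sum_B\mu(\sigma)^2$. ∎

Take for $B$ the vectors of $A_y$ satisfying (3). By Proposition 1 they have mean mass $1-o(1)$. The spectrum has width $O(L)$, so Lemma 7 and the Cauchy–Schwarz inequality give
$$\mathbb E\|\mu*\varphi_{h_a}-\mu*\varphi_{h_{a'}}\|_1\to0\qquad(0<a'<a\le a_*). \tag{13}$$

Put $a_0=a_*/2$ and $h=h_{a_0}$. Divide the energy axis into cells $I$ of length $h$, with a uniformly random offset. If $I$ contains $n_I$ levels, define for $E\in I$
$$\rho(E)=\mu(I)/h,\qquad\Delta(E)=h/n_I.$$
Then
$$\mathbb E\|\rho-\mu*\varphi_{h_a}\|_1\to0\qquad(0<a\le a_*). \tag{14}$$
Indeed, smoothing at a scale $h_a\ll h$ changes the cell averages by $o(1)$ in mean. Smoothing at a scale $h_a\gg h$ gives a function within $o(1)$ of its cell averages. By (13) the two smoothings agree.

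Draw $E$ with density $\rho$, and let $N_L(J)$ count the levels in $E+\Delta(E)J$. The cells with $\Delta>e^{-S+2L^{2/3}}$ contain at most $CLe^{S-2L^{2/3}}$ levels in all. So (3) gives
$$\Delta(E)\le e^{-S+2L^{2/3}}\quad\text{w.h.p.} \tag{15}$$
The same bound holds for cells of any length $h_a$.

**Lemma 8.** *We have*
$$\frac1L\sum_j\mathbb E\|\rho(\cdot+\omega_j)-\rho\|_1\to0, \tag{16}$$
*and, for each interval $J$ with $|J|\ge1$,*
$$\limsup_{L\to\infty}\mathbb E\min\big(1,\big|N_L(J)/|J|-1\big|\big)\le C|J|^{-1/3}. \tag{17}$$

**Proof.** For (16), fix $\epsilon$ and take cells of length $h_a$, with $a<a_0$ as in Proposition 2. Let $\bar\sigma_j(I)$ be the mean of $\sigma_j$ over the levels of such a cell. Expanding the square and using (12) and (15),
$$\mathbb E\sum_I\mu(I)\frac1L\sum_j(\bar\sigma_j(I)-p_j)^2\le\epsilon+o(1).$$
Let $\mu^j$ be the part of $\mu$ with $\sigma_j=1$. Since $h_a\ll h$, the mean of $\|(\mu^j-p_j\mu)*\varphi_h\|_1$ over $j$ and $\lambda$ is at most $C\sqrt\epsilon+o(1)$. But $\mu^j$ is exactly the translate by $\omega_j$ of $\frac{p_j}{1-p_j}(\mu-\mu^j)$. With (14), this proves (16).

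For (17), return to cells of length $h$ and sample as in Lemma 7 with $a=a_0/10$. Between $y$ and $\lambda$ the levels move by less than $h/L$. Those within $h/\sqrt L$ of a cell boundary have mean mass $o(1)$. So we may compute $\mu(I)$ and the spacing $\Delta_I$ at $y$. This changes $\Delta(E)$ by a factor tending to one in probability, which is absorbed by slightly changing $J$.

Let $B_I$ consist of the vectors of $A_y$ whose level at $y$ lies in $I$, and put $K=|J|^{2/3}$. By (15) we may discard the cells with $\Delta_I>h_a/L$. For the others, Lemma 7 and the Cauchy–Schwarz inequality give
$$\mathbb E_t\|\mu_{B_I}*(\varphi_{K\Delta_I}-\varphi_{h_a})\|_{L^1(3I)}\le C\mu(I)K^{-1/2}.$$
Let $\psi_I$ be the uniform probability density on $-\Delta_IJ$. Then $\|\psi_I-\psi_I*\varphi_{K\Delta_I}\|_1\le CK/|J|$ and $\|\psi_I*\varphi_{h_a}-\varphi_{h_a}\|_1=o(1)$. Hence
$$\mathbb E_t\|\mu_{B_I}*(\psi_I-\varphi_{h_a})\|_{L^1(I)}\le\mu(I)\big(C|J|^{-1/3}+o(1)\big).$$
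Sum over $I$. Replacing $\mu_{B_I}$ by $\mu$ costs $o(1)$: it involves only levels outside $A_y$, levels near cell boundaries, and the tails of $\varphi$. By (14) we may then replace $\mu*\varphi_{h_a}$ by $\rho$. Finally $\mu*\psi_I/\rho=(1+o(1))N_L(J)/|J|$ on $I$, which gives (17). ∎

*Application to the Ising chain* – We now prove Theorem 1. Let $\Lambda_L\subset\Lambda$ be any measurable sets with measure bounded below, and condition on $\lambda\in\Lambda_L$. All the preceding error bounds are multiplied by at most a constant.

Let $\mathcal J=\{j\le\epsilon_LL\}$. By a diagonal argument, we can let $\epsilon_L\to0$ so slowly that two things hold. First, (16) remains true with the average taken over $\mathcal J$. Second, for each fixed $m$, w.h.p. the sum in (12) is $o(|\mathcal J|)$ for all links with $|F_x|\le e^{-S+L^{3/4}}$. On $\mathcal J$ we have $e^{-b\omega_j}\to q=e^{-b(1+\lambda)}<1$ uniformly.

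Order $\mathcal J$ at random as $j_1,j_2,\dots$. For fixed $m$, consider all $\tau\in\mathbb Z^L$ with entries in $\{0,1\}$ outside $j_1,\dots,j_m$. Attach to each the point
$$\Big(\frac{F_\tau(\lambda)-E}{\Delta(E)},\ (\tau_{j_1},\tau_{j_2},\dots)\Big),$$
completing the mark with zeros. These processes are consistent in $m$, and their laws are invariant under permutations of the first $m$ indices.

By (16), replacing $E$ by $E\pm\omega_{j_i}$ changes the joint law of all our random variables by $o(1)$ in total variation. It also changes $\rho(E)$ by a factor tending to one in probability. Since
$$\Delta(E)=(1+o(1))\frac{e^{-bE}}{Z\rho(E)},$$
we have $\Delta(E+\omega_{j_i})/\Delta(E)-q\to0$ in probability. The replacement $E\to E+\omega_{j_i}$ therefore acts asymptotically as $T_i$.

Together with (17), this makes the number of points in each window tight. Pass to a subsequence along which the processes converge in law on all windows, jointly with $\lambda$, to a limit $\Xi$. Conditionally on $\lambda$, it satisfies (i) and (ii). Property (iv) follows from (17), by the Borel–Cantelli lemma along geometric sequences and monotonicity.

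For (iii), let $0\le\phi\le1$ be a function of the levels, which may depend on $\lambda$ and on the cells. By the definitions of $\rho$ and $\Delta$,
$$\mathbb E\sum_{\sigma:\,F_\sigma\in(E+\Delta(E)J)\cap I(E)}\phi(\sigma)\le(1+o(1))|J|\,\mathbb E\sum_\sigma\mu(\sigma)\phi(\sigma), \tag{18}$$
where $I(E)$ is the cell of $E$. By (15), w.h.p. this cell contains $E+\Delta(E)J$. So a set of levels of mean mass $o(1)$ is w.h.p. absent near $E$. By (16) it is also absent near $E-F_z$, for each fixed shift $z$ supported on $j_1,\dots,j_m$.

Every point of a window has the form $\sigma+z$, with $z$ among finitely many such shifts and $F_\sigma$ near $E-F_z$. Two distinct points differ by a link with $|F_x|=O(\Delta)$. Proposition 2, (15) and the law of large numbers thus give both relations of (iii) for averages over $\mathcal J$. Since the $j_i$ form a random sample from $\mathcal J$, the relations hold for $\Xi$.

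By Theorem 2, every subsequential limit of $N_L$ is a Poisson process of unit intensity.

Finally let $\phi$ be a continuous function, with values in $[0,1]$, of finitely many spacing ratios on the two sides of a level. Apply (18) with $J=[0,1]$. By Fatou's lemma, the lower limit of $\mathbb E\sum_\sigma\mu(\sigma)\phi(\sigma)$ is at least its value for independent exponential spacings. The same argument for $1-\phi$ gives convergence.

So (2) holds on average over any sets $\Lambda_L$ of measure bounded below. If convergence in measure failed, then along a subsequence the left side of (2) would stay a fixed distance above, or below, its limit on such sets. This contradiction proves Theorem 1. ∎

*Conclusion* – At every fixed finite, nonzero temperature, the chain (1) has Poissonian spacing ratios, in measure with respect to its one parameter. The field is used only to control pairs of levels. All higher correlations are then forced by the additive structure of the spectrum.

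The choice of ratios matters for the proof. We show that the level density is essentially constant on exponentially short intervals, but not that it equals the smooth thermodynamic density. Ratios do not require that comparison. There is no conflict with the non-Poissonian moments of the spectral form factor of free fermions [13], which come from additive relations among distant levels.

We have not treated infinite temperature, and hence not the unweighted histogram of the entire spectrum. There $q=1$, and the dilation in Theorem 2 disappears. Nor does the argument give convergence at any specified value of $\lambda$.
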